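# Distributed Resource Allocation with Capacity Limits: The Exact Price of a Recovery Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy a distributed resource allocation algorithm must give up in order to restore a coupled constraint within $T$ communication rounds after its memory is corrupted. For agents with capacity limits, we find the smallest relative optimality gap over all deterministic algorithms, on every network and for any number of resources. With identical capacities, the gap on a large network of maximum degree $\Delta$ is at least of order $(\Delta-1)^{-2T}$, and Ramanujan networks attain this order. On large planar networks of bounded degree, no algorithm with a fixed deadline improves asymptotically on a static equal split. We also give a safety filter with short messages whose deadline, on expanders, depends neither on the network size nor on the size of the disruption. Finally, on Ramanujan networks of large girth, a coupled equality is shown to need twice as many rounds as an inequality for the same error. The same argument shows that splitting the budget exactly among the agents, as in primal decomposition, is suboptimal.

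**Keywords:** Distributed optimization; anytime feasibility; violation robustness; self-stabilization; expander graphs.

## 1 Introduction

In a distributed resource allocation problem (DRAP), networked agents minimize a sum of private costs under a shared budget. A real-time system applies the iterates as they are computed, so they should respect the budget at all times. When a disruption causes a violation, feasibility should return before a deadline.

Wu, Zhu, Chen and Guan [1] meet these requirements with the DanyRA algorithm, which holds back a buffer $\omega$ per agent. Their error bound is proportional to $\omega$ and their recovery time is logarithmic in $1/\omega$. They describe this trade-off between accuracy and violation robustness as fundamental. It is, however, a guarantee for one algorithm, in a model where each agent can absorb an unlimited correction. In that model the trade-off can be avoided (Remark 1). A physical agent cannot consume less than zero or more than its capacity. This leads to our question: *with capacity limits, is the trade-off unavoidable for every distributed algorithm, and what is its exact form?*

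### 1.1 Related works

The feasible methods of [2,3] preserve the budget from a feasible initialization. The methods of [4,5,6] use auxiliary variables to divide the budget into local shares. Their decisions are globally feasible when every local problem is satisfied, and full-rank conditions make this possible for any value of the auxiliary variables. Under capacity limits, corrupted variables can make a local problem infeasible. The lower bounds of [7] for coupled constraints concern convergence speed. We know of no earlier lower bound on the accuracy attainable with a given recovery deadline.

Recovery from arbitrary states is the subject of self-stabilization [8]. Reaching feasibility quickly and optimality later is known there as safe convergence [9]. Two results are closest to ours. Dubois and Guerraoui [10] prove that synchronous mutual exclusion has optimal stabilization time $\lceil \mathrm{diam}/2\rceil$, and we use their idea of splicing executions. Hoyrup [11] studies which communication patterns generate a given set of strings exactly, including monotone sets. The agreement rule of Algorithm 1 follows his canonical procedure. Both works concern exact solvability. We quantify the loss at every shorter deadline.

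We also borrow pipelined flooding [12], local checking [13], the monotonicity argument for divisible sandpiles [14], Chebyshev bounds on distances [15], covering graphs [16], and the principle that a conservation law of a local rule can be localized [17].

### 1.2 Contribution

1) We give an exact formula for the smallest optimality gap compatible with deadline $T$, on every network and for any number of resources. For one resource we also determine which buffers suffice (Theorem 1).

2) We bound this gap by the Laplacian spectrum. An exponential trade-off is attainable on expanders, cannot be beaten on large networks of bounded degree, and fails on planar ones (Theorem 2).

3) We construct a filter that adds a hard deadline to any globally convergent algorithm. With $m$ resources it broadcasts $m+1$ extra numbers per round, and it stops scaling the iterates after finitely many rounds (Theorem 3).

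4) Robustness under a coupled equality is left open in [1]. For identical capacities we achieve it and prove a lower bound that matches on Ramanujan networks of large girth. The optimal exponent is half that of the inequality (Theorem 4).

Section 2 sets up the model, Section 3 presents the algorithms and Section 4 analyzes them. Section 5 treats the equality constraint, Section 6 evaluates the bounds, and Section 7 concludes. Proofs are in the appendices.

*Notations:* Bold letters stack local vectors. The order $\preceq$ and $[\cdot]_+=\max\{\cdot,0\}$ act entrywise, and $[v]_r$ is entry $r$ of $v$. For a set $S$ of agents, $\mathbf 1_S$ is its indicator, $\partial S$ is the set of edges leaving it, and $B_R(S)$ is the set of agents within $R$ hops of it. The girth is the length of a shortest cycle.

## 2 Problem Formulation

Consider the DRAP with $n\ge2$ agents and $m$ resources:

$$
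\min_{\mathbf x}\ f(\mathbf x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad \sum_{i=1}^nA_ix_i\preceq D,\quad x_i\in X_i. \tag{1}
$$

Its feasible set, minimizer and optimal value are $\mathcal X$, $\mathbf x^\star$ and $f^\star$. With buffer $\omega$, that is, with $D$ replaced by $D-n\omega\mathbf 1$, the feasible set and minimizer are $\mathcal X_\omega$ and $\mathbf x^\omega$.

**Assumption 1.** The network $\mathcal G=(\mathcal N,\mathcal E)$ is simple, undirected and connected.

Let $\mathcal N_i$ be the neighbors of $i$ and let $\Delta\ge3$ bound the degrees. The unweighted Laplacian $\mathcal L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_n$. Put

$$
\chi=\frac{\lambda_n}{\lambda_2},\qquad q=\frac{\sqrt\chi-1}{\sqrt\chi+1}\le e^{-2/\sqrt\chi}.
$$

**Assumption 2.** Each $X_i\subset\mathbb R^p$ is compact, convex and contains $0$. Moreover, $A_ix_i\succeq0$ on $X_i$, and $D\succ0$.

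**Assumption 3.** Each $f_i$ is $\mu$-strongly convex and $\ell$-smooth, for fixed constants scaled so that $0<\mu\le1\le\ell$.

These assumptions hold throughout. For $\rho\in(0,1)$, we call (1) *$\rho$-normalized* if $A_ix_i\preceq\mathbf 1$ on $X_i$ and $D\succeq\rho n\mathbf 1$. Every instance has this form for some $\rho$ after a change of units. The *uniform problem* is the case $m=p=1$, $A_i=1$, $X_i=[0,1]$, $D=\rho n$.

A *distributed algorithm* is any recursion

$$
s_{i,k+1}=F_{i,k}\big(f_i,(s_{j,k})_{j\in B_1(i)}\big),\qquad x_{i,k}=H_{i,k}(f_i,s_{i,k}). \tag{2}
$$

The state spaces and maps are arbitrary and may depend on all problem data except the costs. Dependence on $k$ allows, for example, decaying buffers. A *disruption* at time $k_0$ replaces the states $s_{i,k_0}$ by arbitrary ones. This covers wrong initialization and restarts from stale checkpoints. It is stronger than the perturbation of the decisions alone that is simulated in [1].

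**Definition 1.** An algorithm has *deadline* $T$ if, for all costs and every disruption at any time $k_0$, the iterate $\mathbf x_k$ is feasible for all $k\ge k_0+T$. It has *gap* $\varepsilon\in[0,1]$ if, for all costs and initial states,

$$
\limsup_{k\to\infty}f(\mathbf x_k)-f^\star\le\varepsilon\,\big(f(0)-f^\star\big).
$$

We seek $\varepsilon_T$, the infimum of the gaps of algorithms with deadline $T$.

*Remark 1.* Suppose instead that $X_i=\mathbb R^p$ and each $A_i$ has full row rank, as in [1]. Agent $i$ can then project its nominal primal–dual iterate onto

$$
\Big\{x_i: A_ix_i=D/n-\delta_i-\sum\nolimits_{j\in\mathcal N_i}w_{i,j}(y_i-y_j)\Big\},
$$

where the weights $w_{i,j}$ are symmetric. The result is feasible for every $\mathbf y$ and every $\boldsymbol\delta\succeq0$, and the correction vanishes as the nominal iterate converges. This is DanyRA at the endpoint $\gamma=1$, $\omega=0$, and it is the mechanism behind [4,6]. One iteration restores feasibility with no loss of accuracy.

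## 3 Algorithm Development

We first characterize the limit points that are compatible with a deadline. Call sets $S_1,\dots,S_M\subseteq\mathcal N$ *$T$-separated* if any two are more than $2T$ hops apart. Equivalently, the sets $B_T(S_l)$ are pairwise disjoint.

*Proposition 1:* Let $f\mapsto\mathbf a(f)\in\mathcal X$ be any map on cost profiles $f=(f_1,\dots,f_n)$, with range $Q$. An algorithm with deadline $T$ and $\mathbf x_k\to\mathbf a(f)$ for all $f$ exists if and only if

$$
\sum_{l=1}^M\sum_{i\in S_l}A_ia^l_i\preceq D \tag{3}
$$

for every $T$-separated family and all $\mathbf a^1,\dots,\mathbf a^M\in Q$. In that case Algorithm 1 has these properties.

*Proof:* See Appendix A. ∎

In Algorithm 1, agent $i$ keeps a table $\tau_i$, which is its estimate of the cost profile. For $j\ne i$, fix a neighbor $\nu(i,j)$ of $i$ that is closer to $j$, and let $\nu(i,i)=i$.

> **Algorithm 1: Agreement algorithm** (agent $i$, round $k$)
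>
> 1. *Table update:* $\tau_{i,k+1}(i)=f_i$, and $\tau_{i,k+1}(j)=\tau_{\nu(i,j),k}(j)$ for $j\neq i$.
> 2. *Flooding:* with $w^0_{i,k}(i)=\tau_{i,k}$, set $w^t_{i,k+1}(j)=w^{t-1}_{\nu(i,j),k}(j)$ for $1\le t\le T$ and $j\in B_t(i)$.
> 3. *Decision:* if the proposals $\mathbf a(w^T_{i,k}(j))$, $j\in B_T(i)$, all equal one vector $\mathbf a$, set $x_{i,k}=a_i$. Otherwise set $x_{i,k}=0$.

If all tables and registers start from one default profile, the first $T$ iterates are also feasible, so the algorithm is anytime feasible.

Algorithm 1 exchanges cost functions and serves only to establish what is attainable. For implementation we design a filter for $\rho$-normalized problems. Let $d=D/n$ and $0<\omega<\rho$. Take any *nominal algorithm* of the form (2) whose outputs $x'_{i,k}$ lie in $X_i$ and converge to $\mathbf x^\omega$ from every state.

One choice is the following. Let $\mathbf A=\mathrm{blkdiag}(A_i)$, $\mathbf L=\mathcal L\otimes I_m$, $\mathbf b=\mathbf 1\otimes(d-\omega\mathbf 1)$, and let $\Pi$ be the projection onto $\prod_iX_i$. The buffered budget holds if and only if $\mathbf{Ax}+\mathbf L\boldsymbol\eta\preceq\mathbf b$ for some $\boldsymbol\eta$. Iterate

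$$
\begin{aligned}
\mathbf x'^{+}&=\Pi\big[\mathbf x'-\alpha(\nabla f(\mathbf x')+\mathbf A^\top\boldsymbol\xi)\big],\qquad \boldsymbol\eta^+=\boldsymbol\eta-\alpha\mathbf L\boldsymbol\xi,\\
\boldsymbol\xi^+&=\big[\boldsymbol\xi+\alpha\big(\mathbf A(2\mathbf x'^{+}-\mathbf x')+\mathbf L(2\boldsymbol\eta^+-\boldsymbol\eta)-\mathbf b\big)\big]_+,
\end{aligned}
$$

using two rounds per iteration. By [18, Theorem 3.1], this converges to a saddle point from every starting point, provided one exists and $1/\alpha-\alpha\|[\mathbf A\ \mathbf L]\|^2>\ell/2$. A saddle point exists because $(\mathbf x,\boldsymbol\eta)=0$ satisfies the inequality strictly.

The filter lets neighbors lend budget to each other but caps each loan at $1/\lambda_2$. Let $\mathrm{sat}$ clip each entry to $[-1/\lambda_2,1/\lambda_2]$, and define

$$
\psi(t)=\frac{\rho}{\rho+2[t-\omega/3]_+}.
$$

> **Algorithm 2: Bounded-loan filter** (agent $i$, round $k$; it broadcasts $y_{i,k}\in\mathbb R^m$ and $z_{i,k}\in\mathbb R$)
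>
> 1. *Deficit:* $v_{i,k}=\big[A_ix'_{i,k}-d+\tfrac{2\omega}{3}\mathbf 1-\sum_{j\in\mathcal N_i}\mathrm{sat}(y_{i,k}-y_{j,k})\big]_+$.
> 2. *Queue update:* $y_{i,k+1}=y_{i,k}+v_{i,k}/\Delta$.
> 3. *Alarm update:* $z_{i,k+1}=\max\big\{\|v_{i,k}\|_\infty,\ (1-\tfrac1T)\max_{j\in B_1(i)}z_{j,k}\big\}$.
> 4. *Decision:* $x_{i,k}=\psi(3z_{i,k})\,x'_{i,k-T}$, where $x'_{i,k-T}$ is read from a local delay line.

Because loans are capped, an overload that exceeds the buffer produces deficits at many agents. Their alarms reach most of a well-connected network before the delayed decision is applied.

## 4 Convergence Analysis

### 4.1 Exact Trade-off between Accuracy and Recovery Deadline

Let $h_r(S)=\max_{\mathbf x\in\mathcal X}\sum_{i\in S}[A_ix_i]_r$ be the largest amount of resource $r$ that the group $S$ can legitimately use. Define the *overbooking factor*

$$
\Gamma_T=\max\Big\{1,\ \max_{r}\ \max_{S_1,\dots,S_M}\ \frac1{D_r}\sum_{l=1}^M h_r(S_l)\Big\},
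$$

where the inner maximum is over all $T$-separated families.

For $m=1$, put $c(S)=\sum_{i\in S}\max_{X_i}A_ix_i$, so that $h_1(S)=\min\{c(S),D\}$. Also put

$$
\sigma_T=\max\big\{\min\{c(S),c(S')\}:\ \mathrm{dist}(S,S')>2T,\ c(S)+c(S')>D\big\},
$$

with $\sigma_T=0$ if there is no such pair.

*Theorem 1:* For every $T\ge0$:

i) The optimal gap is

$$
\varepsilon_T=1-\frac1{\Gamma_T},
$$

and Algorithm 1 attains it with $\mathbf a(f)=\mathbf x^\star/\Gamma_T$.

ii) Let $m=1$ and $0\le n\omega\le D/3$. An algorithm with deadline $T$ that converges to $\mathbf x^\omega$ for all costs exists if and only if $n\omega\ge\sigma_T$.

*Proof:* See Appendix B. ∎

The lower bounds use only quadratic costs with identity Hessian. They apply to fixed, decaying and adaptive buffers alike. For one resource, exact convergence is possible precisely when $\sigma_T=0$. If every agent can use the whole budget, this condition becomes $T\ge\lceil\mathrm{diam}(\mathcal G)/2\rceil$, the threshold of [10].

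### 4.2 Dependence on the Network

The following estimate is standard [15].

*Lemma 1:* If $\mathrm{dist}(S,S')>R$ for an integer $R\ge0$, then $|S||S'|\le4q^{2R}n^2$.

*Proof:* See Appendix C. ∎

*Theorem 2:*

i) For every $\rho$-normalized problem, $\varepsilon_T\le 8q^{4T}/\rho^2$.

ii) For the uniform problem with $(1-\rho)n\ge3(\Delta-1)^{2T}$,

$$
\varepsilon_T\ge\frac{1-\rho}{6}\,(\Delta-1)^{-2T}.
$$

iii) For the uniform problem, suppose that deleting a set $Z$ leaves components of at most $\rho n$ agents, and that $|B_T(Z)|<n$. Then

$$
1-\frac{\rho}{1-|B_T(Z)|/n}\ \le\ \varepsilon_T\ \le\ 1-\rho .
$$

*Proof:* See Appendix D. ∎

By i), a deadline of $\lceil\frac{\sqrt\chi}{8}\ln\frac{8}{\rho^2\varepsilon}\rceil$ rounds suffices for gap $\varepsilon$.

Call a $\Delta$-regular network *Ramanujan* if its nonzero Laplacian eigenvalues lie within $2\sqrt{\Delta-1}$ of $\Delta$. Such networks exist with arbitrarily large size and girth when $\Delta-1$ is a prime congruent to $1$ modulo $4$ [19]. They satisfy $q\le(\Delta-1)^{-1/2}$. Hence, under the conditions of ii),

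$$
\frac{1-\rho}{6}\,(\Delta-1)^{-2T}\ \le\ \varepsilon_T\ \le\ \frac{8}{\rho^2}\,(\Delta-1)^{-2T}. \tag{4}
$$

So they are optimal among networks of degree at most $\Delta$, up to a factor depending only on $\rho$.

Planar networks are at the other extreme. They have a set $Z$ as in iii) of size $O(\sqrt{n/\rho})$ [20]. For fixed $\Delta$ and $\rho$, it follows that $\varepsilon_T\to1-\rho$ whenever $(\Delta-1)^T=o(\sqrt n)$. The gap $1-\rho$ is already achieved without communication, by letting each agent minimize $f_i$ over $[0,\rho]$.

### 4.3 Convergence Analysis for the Bounded-loan Filter

*Theorem 3:* Consider a $\rho$-normalized problem, and let $T\ge2$ and $\omega>0$ satisfy

$$
\frac{24(\chi+1)}{\rho}\,q^{2T-2}\le\omega<\rho. \tag{5}
$$

Then:

i) Algorithm 2 has deadline $T$.

ii) If the delay line is initialized with points of $\mathcal X$ and no disruption occurs, every iterate is feasible.

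iii) From every state, $\mathbf x_k=\mathbf x'_{k-T}$ for all sufficiently large $k$. Thus $\mathbf x_k\to\mathbf x^\omega$ at the asymptotic rate of the nominal algorithm, and the gap is at most $\omega/\rho$.

*Proof:* See Appendix E. ∎

The first inequality of (5) holds for $T=1+\lceil\frac{\sqrt\chi}{4}\ln\frac{24(\chi+1)}{\rho\omega}\rceil$. Unlike the guarantee of [1, Theorem 1], this one respects capacity limits and does not depend on the size of the violation. On large Ramanujan networks, the deadline is at most twice the optimum given by (4), plus a constant depending on $\rho$.

## 5 DRAPs with a Global Equality Constraint

Consider the equality version of the uniform problem:

$$
\min_{\mathbf x}\ \sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^nx_i=D=\rho n,\quad x_i\in[0,1]. \tag{6}
$$

No buffer is available, and an agent in doubt cannot safely switch off. Since $0$ is infeasible, we measure accuracy by the *error*: the supremum, over costs and initial states, of $\limsup_k\frac1n\|\mathbf x_k-\mathbf x^\star\|_1$. Let $e_T^{=}$ and $e_T^{\le}$ be the infimal errors with deadline $T$ for (6) and for the uniform problem (1), respectively.

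A *plan* is a nonnegative $n\times n$ matrix $\phi$, supported on pairs at most $T$ hops apart, with row sums at most $\rho$ and column sums at most $1-\rho$. The entry $\phi_{ij}$ is a transfer from $i$ to $j$. For each cost profile, fix a plan $\phi(f)$ that minimizes $\|\rho\mathbf 1+\phi^\top\mathbf 1-\phi\mathbf 1-\mathbf x^\star\|_1$.

> **Algorithm 3: Handshake algorithm** (agent $i$, round $k$)
>
> 1. Run steps 1 and 2 of Algorithm 1, and put $\phi^j=\phi(w^T_{i,k}(j))$ for $j\in B_T(i)$.
> 2. *Decision:* $x_{i,k}=\rho+\sum_{j\in B_T(i)}\big(\min\{\phi^i_{ji},\phi^j_{ji}\}-\min\{\phi^i_{ij},\phi^j_{ij}\}\big)$.

The lower bound needs more than splicing. On a network without short cycles, a local rule that conserves a total also conserves it on every covering network. We use a cover that holds $M-1$ budgets but contains most of $M$ different executions.

*Lemma 2:* Let $\mathcal G$ have girth greater than $4T$, and let $Z_1,\dots,Z_M$ partition $\mathcal N$, with $M\ge2$. Suppose each $b_i:\{1,\dots,M\}^n\to[0,\infty)$ depends only on the coordinates in $B_T(i)$, and $\sum_ib_i\equiv D$. Then

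$$
\sum_{l=1}^M\ \sum_{i\notin B_T(Z_l)}b_i(l,\dots,l)\le(M-1)D.
$$

*Proof:* See Appendix F. ∎

The lemma also restricts a common design for the inequality problem. Call an algorithm with deadline $T$ *balanced* if each agent also outputs a slack $\delta_{i,k}$ and, from the deadline on, $\delta_{i,k}\ge0$ and $\sum_i(x_{i,k}+\delta_{i,k})=D$. This describes any scheme that secures feasibility by dividing $D$ exactly into local budgets.

*Theorem 4:*

i) On every network, Algorithm 3 has deadline $T$ for (6), and $e^=_T\le16q^{2T}$.

ii) If the girth exceeds $4T$ and $(1-\rho)n\ge3(\Delta-1)^T$, then

$$
e^=_T\ge\frac{2\rho(1-\rho)}{7}\,(\Delta-1)^{-T}.
$$

Under the same conditions, every balanced algorithm with deadline $T$ for the uniform problem (1) has gap at least $\frac{1-\rho}{7}(\Delta-1)^{-T}$.

iii) If $(1-\rho)n\ge3(\Delta-1)^{2T}$, then

$$
\frac{\rho(1-\rho)}{12}\,(\Delta-1)^{-2T}\le e^{\le}_T\le\frac{8}{\rho}\,q^{4T}.
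$$

*Proof:* See Appendix G. ∎

On Ramanujan networks of sufficient size and girth, Theorem 4 gives

$$
e_T^{\le}=\Theta\big((\Delta-1)^{-2T}\big),\qquad e_T^{=}=\Theta\big((\Delta-1)^{-T}\big),
$$

with constants depending only on $\rho$. For the same error, the equality therefore needs twice as many rounds, up to an additive constant. By (4), the gap of any balanced algorithm on these networks is at least of order $\sqrt{\varepsilon_T}$.

## 6 Numerical Examples

We evaluate the results for the uniform problem with $\rho=1/2$. The numbers come from the theorems, and no simulation is involved.

On a ring with $n$ even, a $T$-separated family with at least two nonempty sets leaves at least $4T$ agents uncovered. When $4T<n$, two equal arcs attain this. Hence $\Gamma_T=\max\{1,\,2-8T/n\}$, and exact convergence requires $T\ge n/8$. Since $\chi=1/\sin^2(\pi/n)$ here, the factor $\sqrt\chi$ in the deadlines above cannot be improved in general.

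Table 1 compares a ring with a 6-regular Ramanujan network. The upper bound holds at every network size. The lower bounds need the size and girth conditions of Theorems 2 and 4, and so concern very large networks.

**Table 1.** Relative optimality gap for deadline $T$.

| | $T=3$ | $T=4$ | $T=5$ | $T=6$ |
|---|---|---|---|---|
| Ring with $n=1000$: $\varepsilon_T$ | 0.494 | 0.492 | 0.490 | 0.488 |
| Ramanujan: $\varepsilon_T$ at most | $2.1\cdot10^{-3}$ | $8.2\cdot10^{-5}$ | $3.3\cdot10^{-6}$ | $1.4\cdot10^{-7}$ |
| Ramanujan: $\varepsilon_T$ at least | $5.3\cdot10^{-6}$ | $2.1\cdot10^{-7}$ | $8.5\cdot10^{-9}$ | $3.4\cdot10^{-10}$ |
| Ramanujan: balanced gap at least | $5.7\cdot10^{-4}$ | $1.1\cdot10^{-4}$ | $2.2\cdot10^{-5}$ | $4.5\cdot10^{-6}$ |

These Ramanujan networks have $\chi<6.86$, so (5) holds with $T=10$ and $\omega=2\cdot10^{-4}$. Algorithm 2 then recovers in ten rounds with gap at most $4\cdot10^{-4}$, whatever the number of agents.

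## 7 Conclusion

With capacity limits, the trade-off between accuracy and recovery time holds for every deterministic synchronous algorithm, and its exact value is $1-1/\Gamma_T$. The gap decays exponentially in $T$ on expanders. On large planar networks of bounded degree, a fixed deadline gives no asymptotic gain over a static split. On Ramanujan networks of large girth, exact conservation of the budget doubles the required deadline.

The algorithms that attain our lower bounds exchange cost functions. We do not know whether short messages can reach the exponent $2T$ in (4), since Algorithm 2 is only shown to reach $T$. An exact formula for the equality problem also remains open.

## Appendix A. Proof of Proposition 1

*Splicing.* Consider an algorithm with deadline $T$ and $M$ undisturbed runs, with costs $f^l$, states $s^l_{i,k}$ and decisions $\mathbf x^l_k$. Fix a time $k$ and a labeling $\theta\in\{1,\dots,M\}^n$. Give agent $i$ the cost $f_i^{\theta_i}$, and let a disruption at time $k$ set its state to $s^{\theta_i}_{i,k}$. Denote the resulting decision at time $k+T$ by $\mathbf x(\theta)$. It is feasible by Definition 1. By induction on (2), $x_i(\theta)$ depends only on the labels in $B_T(i)$, and it equals $x^l_{i,k+T}$ if these labels are all $l$.

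If $S_1,\dots,S_M$ are $T$-separated, we can take $\theta=l$ on $B_T(S_l)$ for all $l$ at once. All consumptions are nonnegative, so

$$
\sum_{l=1}^M\sum_{i\in S_l}A_ix^l_{i,k+T}\preceq D\qquad\text{for every }k. \tag{7}
$$

*Necessity.* Choose $f^l$ with $\mathbf a(f^l)=\mathbf a^l$ and let $k\to\infty$ in (7).

*Sufficiency.* Let a disruption occur at $k_0$. Induction on $t$ gives

$$
w^t_{i,k}(j)=\tau_{j,k-t}\qquad\text{for }k\ge k_0+t,\ j\in B_t(i). \tag{8}
$$

Fix $k\ge k_0+T$. For $\mathbf a\in Q$, let $S(\mathbf a)$ be the set of agents $i$ such that $\mathbf a(\tau_{j,k-T})=\mathbf a$ for all $j\in B_T(i)$. Distinct proposals give disjoint sets $B_T(S(\mathbf a))$, so the nonempty sets $S(\mathbf a)$ are $T$-separated. Agents in $S(\mathbf a)$ output $a_i$, and all others output $0$. Thus (3) gives $\mathbf x_k\in\mathcal X$.

Finally, $\tau_{i,k}(j)=f_j$ for $k\ge k_0+1+\mathrm{dist}(i,j)$. Hence $\mathbf x_k=\mathbf a(f)$ for $k\ge k_0+1+\mathrm{diam}(\mathcal G)+T$. ∎

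## Appendix B. Proof of Theorem 1

i) The range of $\mathbf a(f)=\mathbf x^\star/\Gamma_T$ lies in $\mathcal X/\Gamma_T\subseteq\mathcal X$. Entry $r$ of the left side of (3) is therefore at most $\sum_lh_r(S_l)/\Gamma_T\le D_r$, and Proposition 1 applies. By convexity,

$$
f(\mathbf x^\star/\Gamma_T)-f^\star\le(1-1/\Gamma_T)\big(f(0)-f^\star\big).
$$

Conversely, let an algorithm have deadline $T$ and gap $\varepsilon$. Fix $r$, a $T$-separated family and $K>0$, and define

$$
f^l(\mathbf x)=\tfrac12\|\mathbf x\|^2-K\sum_{i\in S_l}[A_ix_i]_r. \tag{9}
$$

Then $f^l(0)=0$. The optimal value is at most $C-Kh_r(S_l)$, where $C=\max_{\mathcal X}\frac12\|\mathbf x\|^2$. Definition 1 yields

$$
\liminf_{k\to\infty}\sum_{i\in S_l}[A_ix^l_{i,k}]_r\ge(1-\varepsilon)\big(h_r(S_l)-C/K\big). \tag{10}
$$

Insert (10) into (7) and let $K\to\infty$. This gives $(1-\varepsilon)\sum_lh_r(S_l)\le D_r$, so $\varepsilon\ge1-1/\Gamma_T$.

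ii) Put $E=D-n\omega\ge2D/3$. The range of $f\mapsto\mathbf x^\omega$ is all of $\mathcal X_\omega$, as the costs $\frac12\|\mathbf x-\mathbf a\|^2$ show. Hence (3) fails exactly when some $T$-separated family satisfies

$$
\sum_{l=1}^M\min\{c(S_l),E\}>D. \tag{11}
$$

Take such a family with $M$ minimal. Then $M\ge2$. Any two of its sets have joint capacity above $E$, since otherwise merging them would preserve both separation and the sum.

Suppose $M\ge3$. The set of largest capacity has capacity above $E/2$, and the union of the others has capacity above $E$. These two sets give a sum above $3E/2\ge D$, which contradicts minimality. So $M=2$.

For two sets with capacities $c$ and $c'$, the left side of (11) equals $\min\{c+c',E+c,E+c',2E\}$. Since $2E>D$, it exceeds $D$ if and only if $c+c'>D$ and $\min\{c,c'\}>n\omega$. Such a pair exists if and only if $\sigma_T>n\omega$. ∎

## Appendix C. Proof of Lemma 1

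Let $C_R$ be the Chebyshev polynomial of degree $R$. For $\chi>1$ put

$$
P(\lambda)=C_R\Big(\frac{\lambda_n+\lambda_2-2\lambda}{\lambda_n-\lambda_2}\Big)\Big/C_R\Big(\frac{\chi+1}{\chi-1}\Big).
$$

The denominator equals $(q^R+q^{-R})/2$. Thus $P(0)=1$ and $|P|\le2q^R$ on $[\lambda_2,\lambda_n]$. For $\chi=1$, the polynomial $(1-\lambda/\lambda_2)^R$ has the same properties, with $0^0=1$. Since $\mathrm{dist}(S,S')>R$,

$$
0=\mathbf 1_S^\top P(\mathcal L)\mathbf 1_{S'}\ge\frac{|S||S'|}{n}-2q^R\sqrt{|S||S'|},
$$

and the claim follows. ∎

## Appendix D. Proof of Theorem 2

i) Fix $r$ and a $T$-separated family, ordered by decreasing size. Normalization gives $h_r(S)\le\min\{|S|,D_r\}$. If the total size is below $D_r/2$, the family contributes less than $D_r$.

Otherwise, let $U$ be the union of the shortest initial segment with $|U|\ge D_r/2$, and let $U'$ be the union of the remaining sets. Either the segment is a single set, or all sets are smaller than $D_r/2$ and $|U|<D_r$. In both cases the segment contributes at most $D_r$. The remaining sets contribute at most $|U'|$, and Lemma 1 gives $|U'|\le8q^{4T}n^2/D_r$. Therefore $\varepsilon_T\le\Gamma_T-1\le8q^{4T}/\rho^2$.

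ii) For $\Delta\ge3$ we have $|B_R(i)|\le3(\Delta-1)^R$. Let

$$
s=\Big\lfloor\frac{(1-\rho)n}{3(\Delta-1)^{2T}}\Big\rfloor\ \ge\ \frac{(1-\rho)n}{6(\Delta-1)^{2T}}. \tag{12}
$$

Take any set $S'$ of $s$ agents and put $S=\mathcal N\setminus B_{2T}(S')$. Then $|S|\ge D$, so $\Gamma_T\ge1+\min\{s,D\}/D$. Since $s\le n/3$ and $D+s\le n$,

$$
\varepsilon_T\ge\min\Big\{\frac12,\frac{s}{D+s}\Big\}\ge\frac sn .
$$

iii) Remove $B_T(Z)$ from each component of $\mathcal G-Z$. A path between two of the resulting sets passes through $Z$, so it has length at least $2T+2$. Each set has at most $D$ agents. Hence $\Gamma_T\ge(n-|B_T(Z)|)/D$. Also $\Gamma_T\le n/D$, because separated sets are disjoint. Theorem 1 gives both bounds. ∎

## Appendix E. Proof of Theorem 3

i) Fix $k\ge k_0+T$. By this time the delay line holds the true nominal output $x'_{i,k-T}\in X_i$. Since $0<\psi\le1$, we have $x_{i,k}\in X_i$.

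Let $\hat v_i=\max_{j\in B_{T-1}(i)}\|v_{j,k-T}\|_\infty$. Iterating step 3 gives

$$
3z_{i,k}\ge3(1-1/T)^{T-1}\hat v_i\ge\hat v_i. \tag{13}
$$

Let $t$ be the $\lceil\rho n/2\rceil$-th smallest of the numbers $\hat v_i$, and define

$$
U=\{i:\hat v_i\le t\},\qquad U_0=\{i:\hat v_i<t\},\qquad Z=\{j:\|v_{j,k-T}\|_\infty>t\}.
$$

Then $|U_0|<\rho n/2\le|U|$ and $\mathrm{dist}(U,Z)>T-1$. Lemma 1 and (5) imply

$$
(\chi+1)|Z|\le\frac{8(\chi+1)q^{2T-2}}{\rho}\,n\le\frac{n\omega}{3}. \tag{14}
$$

Fix a resource $r$ and let $u_i=[A_ix'_{i,k-T}]_r\in[0,1]$. For $i\notin Z$, step 1 gives

$$
u_i\le d_r-\tfrac{2\omega}{3}+t+\sum_{j\in\mathcal N_i}\big[\mathrm{sat}(y_{i,k-T}-y_{j,k-T})\big]_r.
$$

Sum over $i\notin Z$. Loans between agents outside $Z$ cancel. The remaining loans total at most $|\partial Z|/\lambda_2\le\chi|Z|$, because $|\partial Z|=\mathbf 1_Z^\top\mathcal L\mathbf 1_Z\le\lambda_n|Z|$. Using $d_r\ge\rho>\omega$, the bound $u_i\le1$ on $Z$, and (14), we obtain

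$$
\sum_iu_i\le n\big(d_r-\tfrac{2\omega}3+t\big)+(\chi+1)|Z|\le n(d_r+t'),\qquad t'=[t-\omega/3]_+.
$$

Write $g=\psi(t)$, so that $gt'=(1-g)\rho/2$. Since $\psi$ is nonincreasing, (13) shows that every agent outside $U_0$ applies a factor of at most $g$. Therefore

$$
\sum_i[A_ix_{i,k}]_r\le g\sum_iu_i+(1-g)|U_0|\le n\big(gd_r+(1-g)\rho\big)\le D_r.
$$

ii) Multiplying the blocks of a feasible point by factors in $[0,1]$ preserves feasibility. This covers $k<T$, and i) with $k_0=0$ covers the rest.

iii) Fix $r$ and suppress it in $y$ and $v$. Let $u^\omega_i=[A_ix_i^\omega]_r\in[0,1]$, with mean $\bar u\le d_r-\omega$. For every set $S$,

$$
\sum_{i\in S}(u_i^\omega-\bar u)\le\frac{|S|(n-|S|)}{n}\le\frac{|\partial S|}{\lambda_2}.
$$

By the max-flow min-cut theorem, there is an antisymmetric edge flow $\varphi$ with $|\varphi_{ij}|\le1/\lambda_2$ and $\sum_{j\in\mathcal N_i}\varphi_{ij}=u_i^\omega-\bar u$. Choose the one of least Euclidean norm. The constraints are polyhedral, so multipliers $\bar y_i$ for the equalities exist. The optimality conditions read $\varphi_{ij}=\mathrm{sat}(\bar y_i-\bar y_j)$.

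Choose $k_1$ such that $[A_ix'_{i,k}]_r\le u_i^\omega+\omega/3$ for all $i$ and $k\ge k_1$. For such $k$ and any constant $C$, all deficits vanish at $\bar{\mathbf y}+C\mathbf 1$. This vector is thus a fixed point of step 2.

Step 2 preserves the entrywise order. Indeed, it has the form

$$
y_i\mapsto\max\Big\{y_i,\ y_i+\frac1\Delta\Big(\kappa_{i,k}-\sum_{j\in\mathcal N_i}\mathrm{sat}(y_i-y_j)\Big)\Big\},
$$

where $\kappa_{i,k}$ does not depend on $\mathbf y$, $|\mathcal N_i|\le\Delta$, and $\mathrm{sat}$ is nondecreasing and 1-Lipschitz.

Take $C$ with $\mathbf y_{k_1}\preceq\bar{\mathbf y}+C\mathbf 1$. This bound then holds for all $k\ge k_1$. The sequence $\mathbf y_k$ is nondecreasing, so it converges and $v_{i,k}\to0$. This is true for every resource, and step 3 then gives $\max_iz_{i,k}\to0$. Hence $\psi(3z_{i,k})=1$ for all large $k$.

Finally, $(1-\omega/\rho)\mathbf x^\star\in\mathcal X_\omega$, and convexity bounds the gap by $\omega/\rho$. ∎

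## Appendix F. Proof of Lemma 2

*Step 1: a cover with $M-1$ sheets.* Let $\tilde{\mathcal G}$ have the vertices $(v,l)$ with $v\notin Z_l$, and give $(v,l)$ the label $l$. For each edge $uv$ of $\mathcal G$, with $u\in Z_a$ and $v\in Z_b$, join $(u,l)$ to $(v,l)$ for all $l\notin\{a,b\}$. If $a\ne b$, also join $(u,b)$ to $(v,a)$. Each edge of $\mathcal G$ thus lifts to a perfect matching between two fibers of size $M-1$. So $\pi(v,l)=v$ is a covering map.

A shortest path between distinct vertices of one fiber projects to a closed walk without backtracking, and such a walk contains a cycle. Consequently,

$$
\text{distinct vertices of one fiber are more than }4T\text{ hops apart.} \tag{15}
$$

In particular, $\pi$ maps $B_T(\tilde\imath)$ bijectively onto $B_T(\pi\tilde\imath)$. Let $\tilde b_{\tilde\imath}\ge0$ be the value of $b_{\pi\tilde\imath}$ on the labels of $B_T(\tilde\imath)$, transported by $\pi$.

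*Step 2: localizing the conservation law.* For a labeling $\theta$ and $I\subseteq\mathcal N$, let $\theta^I$ equal $\theta$ on $I$ and $1$ elsewhere. For $J\subseteq\mathcal N$ define

$$
b_{i,J}(\theta)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,b_i(\theta^I).
$$

This depends only on the labels in $J$. It vanishes unless $J\subseteq B_T(i)$, because otherwise the terms cancel in pairs. Let $\mathcal C(J)=\{i:J\subseteq B_T(i)\}$. Möbius inversion and $\sum_ib_i\equiv D$ give

$$
b_i=\sum_{J\subseteq B_T(i)}b_{i,J},\qquad\sum_ib_{i,\emptyset}=D,\qquad\sum_{i\in\mathcal C(J)}b_{i,J}\equiv0\quad(J\ne\emptyset). \tag{16}
$$

*Step 3: conservation on the cover.* Define $\mathcal C(\tilde J)$ in the same way for vertex sets of $\tilde{\mathcal G}$. Suppose $\tilde J\neq\emptyset$ and $\tilde\imath\in\mathcal C(\tilde J)$. We claim that $\pi$ maps $\mathcal C(\tilde J)$ bijectively onto $\mathcal C(\pi\tilde J)$.

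It maps into that set because it does not increase distances. It is injective there by (15), since $\mathcal C(\tilde J)$ has diameter at most $2T$.

For surjectivity, let $i'\in\mathcal C(\pi\tilde J)$. For each $\tilde v\in\tilde J$, lift a path of length at most $T$ from $\pi\tilde v$ to $i'$, starting at $\tilde v$. The endpoints lie in the fiber of $i'$ and within $2T$ hops of $\tilde\imath$. By (15) they coincide. Their common value belongs to $\mathcal C(\tilde J)$, which proves the claim.

Now expand every $\tilde b_{\tilde\imath}$ by the first identity in (16), and group the terms by the set $\tilde J\subseteq B_T(\tilde\imath)$. By the claim and the last identity in (16), each nonempty $\tilde J$ contributes zero. The empty set contributes $(M-1)D$. Hence $\sum_{\tilde\imath}\tilde b_{\tilde\imath}=(M-1)D$.

*Step 4: counting.* If $i\notin B_T(Z_l)$, the ball of radius $T$ around $(i,l)$ is $B_T(i)\times\{l\}$. Then $\tilde b_{(i,l)}=b_i(l,\dots,l)$. All other terms of the sum are nonnegative, and the lemma follows. ∎

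## Appendix G. Proof of Theorem 4

i) By (8), from time $k_0+T$ on, agents $i$ and $j$ use the same two plans $\phi^i$ and $\phi^j$. Their transfers cancel, so $\sum_ix_{i,k}=\rho n$. The plan $\phi^i$ limits what agent $i$ gives to $\rho$ and what it receives to $1-\rho$, so $x_{i,k}\in[0,1]$. Once all tables and registers are correct, $\phi(f)$ is carried out in full. It remains to exhibit a good plan.

Build a flow network with a source, a sink, and three nodes $i,i^+,i^-$ for each agent. Its arcs are:

- source $\to i$, with capacity $[\rho-x_i^\star]_+$;
- $i\to$ sink, with capacity $[x_i^\star-\rho]_+$;
- $i\to i^+$ with capacity $\rho$, and $i^-\to i$ with capacity $1-\rho$;
- $i^+\to j^-$ for $j\in B_T(i)$, with infinite capacity.

The source arcs and the sink arcs have the same total capacity $W$. Let a maximum flow have value $W-\zeta$, where $\zeta\ge0$. Its values on the arcs $i^+\to j^-$ form a plan. By flow conservation at the nodes $i$, this plan has $\ell_1$ error $2\zeta$.

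Take a minimum cut. Let $U$ be the set of agents with $i$ on the source side, $S$ the set with $i^+$ on the source side, and $S'$ the set with $i^-$ on the sink side. The cut is finite, so $\mathrm{dist}(S,S')>T$. Evaluating it gives

$$
\zeta=\sum_{i\in U}(\rho-x_i^\star)-\rho|U\setminus S|-(1-\rho)|U^c\setminus S'|.
$$

The first sum equals $\sum_{i\in U^c}(x_i^\star-\rho)$, so it is at most both $\rho|U|$ and $(1-\rho)|U^c|$. With $a=\rho|S|$ and $b=(1-\rho)|S'|$, we get

$$
0\le\zeta\le a-(1-\rho)|U^c\setminus S'|,\qquad 0\le\zeta\le b-\rho|U\setminus S|.
$$

Thus $(1-\rho)|U^c|\le a+b$ and $\rho|U|\le a+b$. Adding these with weights $\rho$ and $1-\rho$ gives $\rho(1-\rho)n\le a+b$. By Lemma 1,

$$
\zeta\le\min\{a,b\}\le\frac{2ab}{a+b}\le\frac{2|S||S'|}{n}\le8q^{2T}n.
$$

So the error is at most $16q^{2T}$.

ii) Let $s=\lfloor(1-\rho)n/(3(\Delta-1)^T)\rfloor\ge1$. Partition $\mathcal N$ into $M=\lceil n/s\rceil$ sets $Z_l$ of at most $s$ agents. Then

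$$
2\le M\le\frac{6(\Delta-1)^T}{1-\rho}+1\le\frac{7(\Delta-1)^T}{1-\rho},
$$

and each $S_l=\mathcal N\setminus B_T(Z_l)$ has at least $D$ agents.

Take an algorithm with deadline $T$ for (6). Run it with the costs $\frac12\|\mathbf x-\mathbf a^l\|^2$, whose minimizers are $\mathbf a^l=D\mathbf 1_{S_l}/|S_l|$. For each $k$, apply Lemma 2 to the spliced decisions $b_i(\theta)=x_i(\theta)$ of Appendix A. This gives

$$
\sum_{l=1}^M\sum_{i\in S_l}x^l_{i,k+T}\le(M-1)D. \tag{17}
$$

Both $\mathbf x^l_{k+T}$ and $\mathbf a^l$ sum to $D$, and $\mathbf a^l$ is supported on $S_l$. Hence

$$
\sum_{l=1}^M\|\mathbf x^l_{k+T}-\mathbf a^l\|_1\ge2\sum_{l=1}^M\Big(D-\sum_{i\in S_l}x^l_{i,k+T}\Big)\ge2D
$$

for every $k$. Some run therefore has error at least $2\rho/M$, which is the first claim.

For a balanced algorithm with gap $\varepsilon$, use the costs (9) with these sets $S_l$, and apply Lemma 2 to the spliced values of $x_i+\delta_i$. This again gives (17). Inequality (10) does not require the sets to be separated, and here $h_1(S_l)=D$. Letting $K\to\infty$ yields $(1-\varepsilon)MD\le(M-1)D$, so $\varepsilon\ge1/M$.

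iii) The algorithm of Theorem 1 converges to $\mathbf x^\star/\Gamma_T$. Its error is at most $\varepsilon_T\|\mathbf x^\star\|_1/n\le\rho\varepsilon_T$, and Theorem 2 i) gives the upper bound.

For the lower bound, take $S$, $S'$ and $s$ from Appendix D ii). Use the costs $\frac12\|\mathbf x-\mathbf a\|^2$ with the feasible targets $\mathbf a=D\mathbf 1_S/|S|$ and $\mathbf a=\rho\mathbf 1_{S'}$. For an algorithm with error $e$, inequality (7) gives $D+\rho s-2ne\le D$. So $e\ge\rho s/(2n)$, and (12) completes the proof. ∎
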